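# Privacy Preserving Decision Tree Learning without Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold confidential databases with at most $N$ transactions in total, and want the ID3 decision tree of the union. The protocol of Lindell and Pinkas has communication logarithmic in $N$, but it computes only an approximation of ID3, and they left the exact problem open. We give a protocol that is private against semi-honest parties and outputs the exact tree except with negligible probability. It assumes only oblivious transfer and uses no number-theoretic conjecture.

Suppose there are $|R|$ attributes, $m$ values per attribute and $\ell$ classes, and let $\sigma\ge\log(|R|N)$ be a statistical security parameter. A node costs $O(|R|(m\ell+\sigma)\log N)$ oblivious transfers in a data-independent preprocessing phase, followed by the same order of *bits* online. When $m\ell$ exceeds a constant and $N$ exceeds a fixed power of $m\ell$, we show that choosing the root attribute requires $\Omega(|R|m\ell\log N)$ bits even without privacy. In that range our online cost for choosing an attribute is optimal whenever $m\ell\ge\sigma$. The price is preprocessing time and storage roughly quadratic in $N$, and polylogarithmically many rounds per node.

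**Key words:** Secure two-party computation, Oblivious transfer, Distributed point functions, Decision trees, Communication complexity.

## 1 Introduction

We consider two parties who want to learn a decision tree from their combined data while disclosing only the tree. Lindell and Pinkas [23] showed how to do this with communication logarithmic in the number of transactions. Their main theorem concerns $\mathrm{ID3}_\delta$, a variant of ID3 that may choose any attribute whose information gain is within $\delta$ of the best. In Section 2.3 of their paper they leave open how to attain the accuracy of ID3 itself. We solve this problem in the same semi-honest model.

**Exactness and privacy.** The issue goes beyond accuracy. As noted in [23, Section 3.3], an approximate tree need not be computable from the exact tree, so it may reveal information that the exact tree does not. In our protocol each party's view can be simulated from its input and the exact tree.

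**The difficulty.** A non-private program can raise its precision whenever two gains are close. A private protocol must hide that they are close, so it must always be prepared for the worst case. For general $m$ and $\ell$, the precision known to suffice is about $N\log N$ bits. A circuit that handles such numbers is as large as the database.

We keep these long numbers in a public table and run a hidden binary search for the first position at which two gains separate. Each count is associated with a single path in a pseudorandom tree. The first part of the path selects the count, and the second part follows the search. The whole search then costs $O(\log N)$ oblivious transfers per count, plus a term shared by all the counts.

**Results.** Let $\kappa$ be the computational security parameter. The costs per node compare as follows, with each oblivious transfer counted as $O(\kappa)$ bits and one round.

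| | Lindell and Pinkas | Theorem 4 |
|---|---|---|
| Output | $\mathrm{ID3}_\delta$ | ID3 |
| Oblivious transfers | $O(\lvert R\rvert m\ell\log N)$ | $O(\lvert R\rvert(m\ell+\sigma)\log N)$ |
| Total bits | $O(\lvert R\rvert m\ell\,\kappa\log N\log\frac1\delta)$ | $O(\lvert R\rvert(m\ell+\sigma)\,\kappa\log N)$ |
| Online bits | not separated | $O(\lvert R\rvert(m\ell+\sigma)\log N)$ |
| Rounds | $O(1)$ | $O(\log\lvert R\rvert\log N\log\sigma)$ |
| Local work besides counting | polylogarithmic in $N$ | about quadratic in $N$ |

For $m\ell\ge\sigma$ we thus remove the approximation and also save the factor $\log(1/\delta)$ in bandwidth. Theorem 9 gives a matching lower bound on the online cost at the root, for $m\ell$ above a constant and $N$ above a fixed power of $m\ell$.

Our protocol is worse than that of [23] in the last two rows. Section 8 gives two variants that use more communication. One makes the local work nearly linear in $N$, under the decisional composite residuosity assumption. The other has a constant number of rounds per node for inputs of size polynomial in $\kappa$.

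### 1.1 Related Work

Later work extends the approximate protocol to other partitions of the data [22], or avoids logarithms by replacing entropy with the Gini index [21, 1, 18]. The latter protocols work on secret-shared records and have communication at least linear in $N$. We know of no earlier solution to the exact problem with the costs above.

An exact comparison of gains is a comparison of two products of powers, a problem studied by Etessami, Stewart and Yannakakis [12]. In our setting, the bounds on linear forms in logarithms that they use give precision $(m\ell\log N)^{O(m\ell)}$. Precision polynomial in $m\ell\log N$ would follow from the Lang–Waldschmidt conjecture. Fully homomorphic encryption [13] and, for restricted computations, homomorphic secret sharing [7] make communication independent of circuit size. Neither is known to follow from oblivious transfer.

Our protocol builds on known tools.

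- Binary search with fingerprints of truncated sums is Nisan's method for threshold gates [27]. Naor and Nissim [26] use private information retrieval to make such searches private.
- Protocol 1 is a version of the distributed point functions of [15, 6]. It has the incremental form of Boneh et al. [5], and keys are generated by the method of Doerner and shelat [11].
- Reading a public table at a masked index follows [8, 28].

Once our reduction to a table search is made, a general secure look-up such as [11] would already give polylogarithmic communication, with $O(\log^2N)$ transfers per count. Following one path for the whole search removes the extra logarithm and gives the optimal online cost.

The lower bound uses the direct-sum arguments of [3, 2], and relates information to discrepancy in the spirit of [9]. Bounds for high-precision inner products appear in [20] for constant dimension. They appear in [14] for growing dimension, where the multi-server bounds restrict the number of rounds. Our bound has no such restriction.

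### 1.2 Organization

Sections 2–4 fix the algorithm, the definitions and the tools. Section 5 presents the protocol, and Section 6 its comparison subprotocol. Section 7 proves the lower bound. Section 8 treats local computation and rounds.

## 2 Exact Decision Tree Learning

Let $R$ be the set of attributes, each with at most $m$ values, and let $c_1,\dots,c_\ell$ be the classes. At a given node, $T$ is the multiset of transactions that reach it. For an attribute $A$, let $T(a_j)$ consist of those with value $a_j$, and $T(a_j,c_i)$ of those that also have class $c_i$. Attributes with fewer than $m$ values are padded with zero counts.

Put $f(x)=x\ln x$, with $f(0)=0$, and define

$$\hat H(A)=\sum_{j=1}^m f(|T(a_j)|)-\sum_{j=1}^m\sum_{i=1}^{\ell} f(|T(a_j,c_i)|). \tag{1}$$

This is $|T|\ln2$ times the conditional entropy of the class given $A$. Maximizing the information gain therefore means minimizing $\hat H$. We call the $m(\ell+1)$ arguments of $f$ in (1) the *counts of $A$*.

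ID3 treats a node as follows. If no attributes remain, or at most one class occurs in $T$, the node is a leaf labeled by a most frequent class. Otherwise it is labeled by a remaining attribute $A$ minimizing $\hat H(A)$, and the algorithm recurses on each $T(a_j)$ with $A$ removed. All ties, including those at an empty node, go to the first candidate in a public order.

## 3 Definitions

The attributes, their values, the classes and the bound $N$ are public. We assume that initially $|R|\ge2$, and that $2\le m,\ell\le N$. In statements about privacy, $N$ and $|R|$ are polynomially bounded in $\kappa$, and

$$\log(|R|N)\le\sigma\le\kappa,\qquad \sigma=\omega(\log\kappa).$$

We write $\log$ for $\log_2$, $[E]$ for the indicator of a statement $E$, and $n=\lceil\log(N+1)\rceil$. The notation $\mathrm{poly}(\kappa)$ means a fixed polynomial, independent of the bounds on $N$ and $|R|$.

**Definition 1.** A protocol *privately computes* a randomized functionality if each party $P_b$ has a polynomial-time simulator with the following property. Given $P_b$'s input and ideal output, the simulator produces a view. This view, jointly with both ideal outputs, is indistinguishable by polynomial-size circuits from $P_b$'s real view jointly with both real outputs.

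**Theorem 2** (composition [16]). *If a protocol privately computes a functionality using oracles, it still does so when the oracles are replaced by protocols that privately compute them.*

For semi-honest parties, independent calls may run in parallel, and steps that do not depend on the inputs may be moved earlier. We call the latter steps *preprocessing* and the rest the *online phase*.

## 4 Cryptographic Tools

**Oblivious transfer.** We assume 1-out-of-2 oblivious transfer (OT) of $O(\kappa)$-bit strings, and count a transfer as one round. OT implies one-way functions, and hence pseudorandom generators [19].

**Circuits on shares.** A *sharing* of a string $x$ is a pair $x^1,x^2$ with $x^1\oplus x^2=x$, where $P_b$ holds $x^b$. It is *fresh* if it is uniform subject to this condition.

A Boolean circuit of size $g$ and depth $d$ can be privately evaluated with $O(g)$ transfers in constant-round preprocessing, followed by $O(g)$ bits in $O(d)$ rounds online [17, 4]. Each output may be announced or returned as a fresh sharing. Addition and comparison have circuits of linear size and logarithmic depth.

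Alternatively, Yao's protocol [29] takes $O(1)$ rounds and $O(\kappa g)$ bits. We use it only in Section 8.2.

## 5 The Protocol

### 5.1 A Closer Look at a Comparison

Let $A$ and $B$ be attributes at the same node, and let $k=2m(\ell+1)$. By (1),

$$\Lambda:=\hat H(A)-\hat H(B)=\sum_{i=1}^k\varepsilon_i f(x_i),$$

where the $x_i$ are the counts of $A$ and $B$ and the signs $\varepsilon_i=\pm1$ are public.

Set $p=2Nn+\lceil\log k\rceil+2$. For $0\le x<2^n$, let $W(x)$ be a nonnegative integer within $1$ of $2^pf(x)$, computed by a fixed deterministic algorithm. This takes time quasi-linear in $p$ [10]. Let $L=2^h$ be the least power of two exceeding $p+2n$. Then $W(x)<2^L$, $L=O(N\log N)$ and $h=O(\log N)$. Define

$$S=\sum_{i=1}^k\varepsilon_iW(x_i).$$

**Lemma 3.** *If $\Lambda>0$ then $2^p\Lambda\ge4k$. Consequently, $\Lambda>0$ if and only if $S>k$.*

**Proof:** Write $\Lambda=\ln(U/V)$, where $U$ and $V$ are the products of $x_i^{x_i}$ over the positive and negative terms respectively, with $0^0=1$. The counts with positive sign sum to $2|T|$, so $U\le N^{2N}$. If $U>V$, then

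$$\Lambda\ge1-V/U\ge1/U\ge2^{-2Nn}.$$

This proves the first claim. The second follows from $|S-2^p\Lambda|\le k$. ∎

Let **Compare** be the functionality that takes sharings of $x_1,\dots,x_k$ and returns a fresh sharing of $[S>k]$. It is implemented in Section 6.

### 5.2 Finding the Best Attribute

Each party computes the counts of every remaining attribute on its own transactions. Addition circuits turn these into fresh sharings of the counts for the union. A *candidate* is a sharing of an attribute's name and counts.

The candidates are placed, in the public order, at the leaves of a balanced binary tournament. In each match the parties call Compare, with the left candidate as $A$ and the right one as $B$. A selection circuit takes the shared result and returns a fresh sharing of $B$ if the result is $1$, and of $A$ otherwise. A last circuit announces the name of the overall winner.

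By Lemma 3 and induction, the winner of each subtree is its first attribute of minimum $\hat H$. The announced attribute is therefore the one chosen by ID3.

### 5.3 The Private ID3 Protocol

Starting at the root, the parties do the following at each node.

1. They feed their class counts to a circuit that tests the leaf condition of Section 2. The circuit announces either "leaf" together with the label, or "continue".
2. On "continue", they find the best attribute as in Section 5.2.
3. Each party splits its own transactions by that attribute, and they recurse.

**Theorem 4.** *Assume oblivious transfer, and let the parameters be as in Section 3. The protocol privately computes ID3 against semi-honest parties, with error probability at most $|R|2^{-\sigma}$ per node. With $E=|R|(m\ell+\sigma)\log N$, a node has the following costs.*

- *Preprocessing takes $O(E)$ oblivious transfers, $O(\kappa E)$ further bits, $O(\log N)$ rounds, and $|R|m\ell N^2\,\mathrm{poly}(\kappa)$ time and storage.*
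- *The online phase takes $O(E)$ bits, no oblivious transfers, and $O(\log|R|\log N\log\sigma)$ rounds. Besides counting and splitting its own transactions, a party spends $|R|m\ell\,\mathrm{poly}(\sigma)$ time, given random access to its storage.*

**Proof:** First treat Compare and the circuits as oracles. By Section 5.2 the output is then exactly the ID3 tree.

The simulator is given this tree and visits its nodes in the order used by the protocol. At a leaf it writes "leaf" and the label. At an internal node it writes "continue", then independent uniform strings for the party's shares, and then the node's attribute. The number and lengths of the shares are public, and all the sharings are fresh. The simulated view therefore has exactly the real distribution.

Theorem 8 below implements Compare privately with error $2^{-\sigma}$. Privacy now follows from Theorem 2, and the error bound from a union bound over the matches. The costs are established next. ∎

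### 5.4 Complexity

A node has at most $|R|-1$ matches, in at most $\lceil\log|R|\rceil$ layers. We apply Theorem 8 with $k=O(m\ell)$, $n+h=O(\log N)$ and $2^{n+h}=O(N^2\log N)$. The preprocessing for all matches runs in parallel. This gives the stated costs for the calls to Compare.

The addition and selection circuits have total size $O(|R|(m\ell\log N+\log|R|))=O(E)$. The circuit of Step 1 has size $O(\ell\log N)$ and depth $O(\log\ell\log\sigma)$. These are within the stated bounds.

The preprocessing does not depend on the node at which it is used. It may be prepared in advance or as the tree grows.

## 6 A Private Protocol for Exact Comparison

We first describe a search that decides whether $S>k$ from $h+1$ short residues. We then show how to read those residues privately.

### 6.1 Searching the Prefixes

Let $w_1,\dots,w_k$ be any integers in $[0,2^L)$, and let $S=\sum_i\varepsilon_iw_i$. In our application $w_i=W(x_i)$. For $0\le j\le L$ put

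$$S_j=\sum_i\varepsilon_i\lfloor w_i/2^{L-j}\rfloor .$$

Thus $S_0=0$ and $S_L=S$. Call $j$ *small* if $|S_j|\le k$, and let $J$ be the largest small index below $L$.

**Lemma 5.** *The small indices form an initial segment. Moreover $|S_{J+1}|\le3k$, and $S>k$ if and only if $S_{J+1}>k$.*

**Proof:** Passing from $j$ to $j+1$ doubles each truncated value and adds $0$ or $1$ to it. Hence $|S_{j+1}-2S_j|\le k$, which gives $|S_{J+1}|\le3k$. It also shows that $S_j>k$ implies $S_{j+1}>k$, and that $S_j<-k$ implies $S_{j+1}<-k$. So the small indices form an initial segment.

If $J+1=L$, the last claim is trivial. Otherwise $J+1$ is not small, and whichever of the two inequalities holds there persists to $S_L$. ∎

For a string $v$ of length $t<h$, let $\mathrm{pos}(v)$ be the integer with binary expansion $v\,1\,0^{h-t-1}$. For $v$ of length $h$, let $\mathrm{pos}(v)$ be its value plus one. Binary search finds the bits of $J$, most significant first, by the rule

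$$J_{t+1}=[\,\mathrm{pos}(J_1\cdots J_t)\text{ is small}\,].$$

It then outputs $[S_{\mathrm{pos}(J_1\cdots J_h)}>k]$, which equals $[S>k]$ by Lemma 5.

For odd $q$, let $(z)_q$ be the representative of $z$ modulo $q$ in $(-q/2,q/2)$. The *modular search* is the same procedure with $(S_j)_q$ in place of $S_j$.

**Lemma 6.** *Suppose $k,L\le2^{O(\sigma)}$. One can sample in time $\mathrm{poly}(\sigma)$ an odd $q$ of $O(\sigma)$ bits such that, for every fixed $w_1,\dots,w_k$, the modular search errs with probability at most $2^{-\sigma}$.*

**Proof:** Take a uniform $\lambda$-bit prime $q$, where $2^{\lambda-1}>6k$. Consider the $h$ indices tested by the true search. A small index is always recognized as small. Any other index $j$ is misjudged only if $q$ divides $S_j-e$ for some integer $e$ with $|e|\le k$.

These numbers are nonzero and have absolute value at most $k2^L$. Together they have at most $h(2k+1)(L+\log k)=2^{O(\sigma)}$ prime divisors. For every other $q$ the two searches make the same decisions. They also give the same output, because $|S_{J+1}|\le3k<q/2$.

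There are $\Omega(2^\lambda/\lambda)$ primes of $\lambda$ bits, so some $\lambda=O(\sigma)$ gives error at most $2^{-\sigma-1}$. Rejection sampling with $\mathrm{poly}(\sigma)$ trials finds a prime except with probability $2^{-\sigma-1}$. If it fails, take $q=2^\lambda-1$. ∎

### 6.2 Computing Shares of a Hidden Path

Let $q\ge2$ be any modulus of $O(\kappa)$ bits, and let $w=\lceil2\kappa/\log q\rceil$. We use a pseudorandom generator

$$G=(G_0,G_1):\mathbb Z_q^w\to\mathbb Z_q^{w+1}\times\mathbb Z_q^{w+1}.$$

To obtain one, read the seed as an integer, reduce it modulo $2^\kappa$, and apply an ordinary generator. Then reduce a sufficiently long output modulo $q^{2w+2}$. Each reduction costs statistical distance at most $2^{-\kappa}$.

The parties hold a sharing of a string $\alpha\in\{0,1\}^D$. For every string $u$ of length at most $D$, party $P_b$ will compute a pair $(z_u^b,c_u^b)\in\mathbb Z_q^w\times\mathbb Z_q$.

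**Protocol 1 (Hidden path)**

1. $P_b$ chooses uniform $\rho_0^b,\dots,\rho_D^b\in\mathbb Z_q^w$. Write $\rho_t=\rho_t^1-\rho_t^2$. At the empty string, $P_1$ holds $(\rho_0^1,1)$ and $P_2$ holds $(\rho_0^2,0)$.
2. For $t=1,\dots,D$ and $e\in\{0,1\}$:
   - $P_b$ computes $Z_e^b=\sum_{|u|=t-1}G_e(z_u^b)$.
   - The parties privately compute, and both learn, the *correction word* $K_{t,e}=[e=\alpha_t]\,(\rho_t,1)-Z_e^1+Z_e^2$.
   - For every $u$ of length $t-1$, $P_b$ sets $(z_{ue}^b,c_{ue}^b)=G_e(z_u^b)+c_u^bK_{t,e}$.

A correction word can be computed with two transfers. The bit $a=[e=\alpha_t]$ is shared as $a^1\oplus a^2$. To multiply it by a vector $y$ known to $P_1$, that party picks a uniform vector $\gamma$ and offers the pair $(a^1y-\gamma,\ (1-a^1)y-\gamma)$. Party $P_2$ chooses with $a^2$ and obtains $ay-\gamma$.

The parties do this for $(\rho_t^1,1)$, and with roles reversed for $(-\rho_t^2,0)$. Each adds its two additive shares to its own term $-Z_e^1$ or $Z_e^2$, and they exchange the sums. This is private, since the value received by OT is uniform and the other party's sum is determined by $K_{t,e}$ and one's own sum. From now on we treat this step as an oracle.

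**Lemma 7.** *For every $u$ of length $t\le D$,*

$$c_u^1-c_u^2=[u=\alpha_1\cdots\alpha_t]\pmod q.$$

*For every fixed $q$ and fixed shares of $\alpha$, either party's coins together with all the correction words are computationally indistinguishable from uniform.*

**Proof:** We show by induction that the parties' pairs at depth $t$ differ by $(\rho_t,1)$ at $\alpha_1\cdots\alpha_t$ and are equal elsewhere. This holds for $t=0$.

Suppose it holds at depth $t-1$, and let $z$ be $P_1$'s seed at $\alpha_1\cdots\alpha_{t-1}$. All other terms cancel in $Z_e^1-Z_e^2$, so

$$K_{t,e}=[e=\alpha_t]\,(\rho_t,1)-G_e(z)+G_e(z-\rho_{t-1}). \tag{2}$$

Equal pairs have equal children. At the node on the path, the children labeled $e$ differ by

$$G_e(z)-G_e(z-\rho_{t-1})+K_{t,e}=[e=\alpha_t](\rho_t,1).$$

This completes the induction.

For the second claim consider $P_1$; the case of $P_2$ is symmetric. The vectors $\rho_0,\dots,\rho_D$ are uniform and independent of $P_1$'s coins. In hybrid $t$, let the correction words of levels $1,\dots,t$ be uniform, and let the later ones be given by (2). In each case $z$ is computed along the path from $P_1$'s coins and the preceding words. Hybrid $0$ is the real distribution and hybrid $D$ is uniform.

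In hybrid $t-1$, the vector $\rho_{t-1}$ is used only in the value $G(z-\rho_{t-1})$. The argument of $G$ is therefore a uniform seed, independent of all the other randomness. Replacing that value by a uniform one gives hybrid $t$. Adjacent hybrids are thus indistinguishable by the security of $G$. ∎

### 6.3 Computing the Comparison

Write $W_j(x)=\lfloor W(x)/2^{L-j}\rfloor$. Each count gets its own mask $r_i$, but all the counts use the same mask $s$ for the search. One announced bit therefore advances all $k$ paths.

**Protocol 2 (Compare)**

*Preprocessing.*

1. $P_1$ samples $q$ as in Lemma 6 and sends it.
2. $P_b$ picks uniform $r_1^b,\dots,r_k^b\in\{0,1\}^n$ and $s^b\in\{0,1\}^h$. These define shared strings $r_i$ and $s$. For each $i$, the parties run Protocol 1 on the concatenation $r_is$ and obtain values $c_{i,u}^b$.
3. For each $i$ and $0\le t\le h$, and for all $\hat x\in\{0,1\}^n$ and $\hat v\in\{0,1\}^t$, party $P_b$ stores
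$$Y_i^b(\hat x,\hat v)=\sum_{u\in\{0,1\}^n}\ \sum_{v\in\{0,1\}^t}c_{i,uv}^b\,W_{\mathrm{pos}(v\oplus\hat v)}(u\oplus\hat x)\bmod q.$$

*Online phase.*

4. The parties exchange the strings $x_i^b\oplus r_i^b$, and so learn $\hat x_i=x_i\oplus r_i$. They set $\hat v$ to the empty string.
5. For $t=0,\dots,h-1$, party $P_b$ computes $y^b=\sum_i\varepsilon_iY_i^b(\hat x_i,\hat v)\bmod q$. A circuit announces the bit
$$\big[\,|(y^1-y^2)_q|\le k\,\big]\oplus s_{t+1},$$
which is appended to $\hat v$.
6. The parties compute $y^1,y^2$ once more, for the final $\hat v$. A circuit returns a fresh sharing of $[(y^1-y^2)_q>k]$.

**Theorem 8.** *Protocol 2 privately computes Compare, with error at most $2^{-\sigma}$.*

- *Preprocessing takes $O(k(n+h)+\sigma h)$ transfers, $O(\kappa)$ times as many bits, $O(n+h)$ rounds, and $k2^{n+h}\mathrm{poly}(\kappa)$ time and storage.*
- *The online phase takes $O(kn+\sigma h)$ bits, $O(h\log\sigma)$ rounds and $k\,\mathrm{poly}(\sigma)$ time.*

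**Proof:** Suppose $\hat v$ has length $t$, and put $v=\hat v\oplus s_1\cdots s_t$. By Lemma 7, only the term indexed by $r_is_1\cdots s_t$ survives in $Y_i^1-Y_i^2$. Hence

$$y^1-y^2=\sum_i\varepsilon_iW_{\mathrm{pos}(v)}(x_i)=S_{\mathrm{pos}(v)}\pmod q. \tag{3}$$

By induction, $v$ consists of the first $t$ decisions of the modular search. The shared output is therefore the output of that search, and Lemma 6 bounds the error.

*Privacy.* Treat the circuits as oracles and fix a party $P_b$. By (3), the online messages and both outputs can be generated from the inputs, $q$ and the shares of the masks. They do not otherwise depend on the runs of Protocol 1.

Condition on $q$ and the shares of the masks. The $k$ runs of Protocol 1 use independent coins. Applying Lemma 7 to them one at a time, we may replace all correction words by uniform ones. This change is indistinguishable even jointly with the outputs.

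The other party's shares of the masks now enter the view only as one-time pads. In Step 4 they mask its input shares. In Step 5 they mask the decisions of the search, which depend only on the inputs and $q$. All these messages are therefore uniform and independent. Finally, replacing the shared output bit by $[S>k]$ changes the distribution by at most $2^{-\sigma}$.

A simulator samples the resulting view as follows. It chooses $q$ and $P_b$'s coins honestly, and chooses all correction words and masked messages uniformly. It writes the given output share as the last oracle answer.

*Efficiency.* Each of the $k$ runs of Protocol 1 has $n+h$ levels. A level costs four transfers, $O(\kappa)$ bits and $O(1)$ rounds, and the runs proceed in parallel.

For fixed $i$ and $t$, Step 3 is a convolution over $\{0,1\}^{n+t}$ with respect to XOR. Since $q$ is odd, the Walsh–Hadamard transform computes it with $O((n+t)2^{n+t})$ operations modulo $q$.

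Step 4 sends $2kn$ bits. Steps 5 and 6 make $k(h+1)$ look-ups and evaluate $h+1$ circuits, each of size $O(\sigma)$ and depth $O(\log\sigma)$. ∎

## 7 A Lower Bound on Communication

Without privacy, one party can choose the attribute after receiving the other's counts, which takes $O(|R|m\ell\log N)$ bits [23, Section 5.1]. We show that this is optimal for large parameters.

**Theorem 9.** *There is a constant $c_0$ with the following property. Let $|R|,m,\ell\ge2$, $m\ell\ge c_0$ and $N\ge(m\ell)^{c_0}$. Suppose a public-coin protocol finds the label of the root of the ID3 tree with probability at least $2/3$, on every pair of databases of total size at most $N$. Then its worst-case communication is $\Omega(|R|m\ell\log N)$ bits.*

Public coins can simulate any data-independent preprocessing, so the bound applies to the online phase of Theorem 4.

Throughout this section let $d=\lfloor m/2\rfloor\lfloor\ell/2\rfloor-8$ and $r=|R|-1$. Let $M$ be the largest fourth power with $24dm\ell M^2\le N$, and let $Q=4dM^2$. If $c_0$ is large enough, then

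$$d\ge800,\qquad d=\Omega(m\ell),\qquad M\ge d^{20},\qquad\log M=\Omega(\log N).$$

### 7.1 From Inner Products to Entropies

In the problem IP, party $P_1$ holds $X=(x,\theta)$ and $P_2$ holds $y$. Here $x,y\in\{0,\dots,M-1\}^d$ and $\theta\in\{0,\dots,Q-1\}$. Put $\beta=\langle x,y\rangle+dM^2$, so that $Q/4\le\beta<Q/2$. The answer is $[\beta>\theta]$.

**Lemma 10.** *The OR of $r$ instances of IP reduces, without communication, to finding the root attribute.*

**Proof:** Assign an attribute to each instance. Each party builds a vector of $d+8$ nonnegative integers for it, using Lagrange's four-square theorem.

- $P_1$ writes $x$, then four integers whose squares sum to $2(Q-\theta)+dM^2-\|x\|^2$, and then four zeros.
- $P_2$ writes $y$, then four zeros, and then four integers whose squares sum to $dM^2-\|y\|^2$.

The sum $z$ of the two vectors satisfies $\|z\|^2=2Q+2(\beta-\theta)\le3Q$. The remaining attribute serves as a *reference*. For it, $P_1$ takes a vector of squared norm $2Q+1$ and $P_2$ takes the zero vector.

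A party turns each of its vectors into an $m\times\ell$ table of counts. It starts with $3Q$ in every cell and assigns the coordinates to fixed disjoint $2\times2$ blocks. Each coordinate is added to the two diagonal cells of its block and subtracted from the other two. All entries remain nonnegative, and all row and column sums are unchanged.

In particular, all of a party's tables have the same class totals. One database realizes them all, since within each class the attributes can be filled in separately. The union has $6Qm\ell\le N$ transactions and contains every class, so its root is not a leaf.

Put $B=6Q$. For $0\le a<B$,

$$f(B+a)+f(B-a)-2f(B)=\sum_{t\ge1}\frac{a^{2t}}{t(2t-1)B^{2t-1}}.$$

The coefficients $1/(t(2t-1))$ with $t\ge2$ sum to less than $1$. Hence, for a constant $H_0$ common to all attributes,

$$\hat H=H_0-\frac2B\big(\|z\|^2+\eta\big),\qquad0\le\eta\le\frac{\|z\|^4}{B^2}\le\frac14 .$$

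An attribute with $\beta\le\theta$ has $\|z\|^2\le2Q$ and is strictly worse than the reference. One with $\beta>\theta$ has $\|z\|^2\ge2Q+2$ and is strictly better. So the reference is chosen exactly when the OR is $0$. ∎

### 7.2 The Information Needed for One Instance

Let $V=M^{5/4}$, and let $\nu$ be the sum of $d$ independent uniform elements of $\{0,\dots,V-1\}$. For $s\in\mathbb Z_Q$, define a distribution $\mu_s$ by choosing $x$ and $y$ uniformly and setting

$$\theta=\beta+\nu+s\bmod Q.$$

Since $0\le\nu<dV\le Q/4$, the answer is always $0$ under $\mu_0$ and always $1$ under $\mu_{-dV}$.

**Lemma 11.** *Consider a protocol for IP with error at most $1/10$ on every input. Let $Z$ be its public coins and $\tau$ its transcript, which includes the answer. Then, under $\mu_0$, the mutual information $I=I(\tau;X,y\mid Z)$ is at least $(d/100-1)\log M$.*

**Proof:** Write $a(\tau)=\Pr[\tau\mid X,y,Z]$, and let $\bar a(\tau)=\Pr[\tau\mid Z]$ under $\mu_0$. Then $I$ is the expectation of $\log(a/\bar a)$. The negative part of this variable has expectation at most $\max_{0<z\le1}z\log(1/z)<1$. Put $\Delta=2^{10(I+1)}$. By Markov's inequality, $a>\Delta\bar a$ with probability at most $1/10$ under $\mu_0$.

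Let $\varphi(z)=\min(z,1/z)$, with $\varphi(0)=0$, and define

$$F(X,y)=\mathbb E_Z\sum_\tau\Delta\bar a(\tau)\,\varphi\!\left(\frac{a(\tau)}{\Delta\bar a(\tau)}\right),\qquad g(s)=\mathbb E_{\mu_s}F .$$

The sum is over transcripts with answer $0$ and $\bar a(\tau)>0$. Each summand is at most $a(\tau)$, with equality when $a\le\Delta\bar a$. Therefore

$$0\le g\le1,\qquad g(0)\ge0.8,\qquad g(-dV)\le0.1. \tag{4}$$

For fixed $Z$ and $\tau$, the probability $a(\tau)$ is a nonnegative function of $X$ times a nonnegative function of $y$. Also, for $z>0$ we have $\varphi(z)=\exp(-|\ln z|)=\mathbb E\,z^{i\zeta}$, where $\zeta$ is a standard Cauchy variable. With the convention $0^{i\zeta}=0$, it follows that $F$ is a mixture, of total weight at most $\Delta$, of products $u(X)v(y)$ with complex $|u|,|v|\le1$.

Write $e(t)=\exp(2\pi it)$. For multiples $\xi$ of $1/Q$ in $(-1/2,1/2]$, let $\hat g(\xi)=Q^{-1}\sum_sg(s)e(-\xi s)$. We claim that

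$$|\hat g(\xi)|\le\Delta M^{-d/10}\qquad\text{whenever }|\xi|>M^{-7/4}. \tag{5}$$

It suffices to bound the coefficient of a single product $uv$ by $M^{-d/10}$. Changing the summation variable from $s$ to $\theta$ shows that this coefficient is

$$\mathbb E\,e(\xi\nu)\cdot\mathbb E_{x,y}\big[\tilde u(x)v(y)e(\xi\beta)\big],\qquad\tilde u(x)=Q^{-1}\sum_\theta u(x,\theta)e(-\xi\theta).$$

Here $|\tilde u|\le1$, so both factors have modulus at most $1$. There are two cases.

1. *$|\xi|>1/M$.* Summing a geometric series bounds the first factor by $(2V|\xi|)^{-d}\le M^{-d/4}$.

2. *$M^{-7/4}<|\xi|\le1/M$.* The points $\xi j$, for $0\le j<M$, are $|\xi|$-separated modulo $1$. The large sieve inequality [25] states that for $\delta$-separated points $\alpha_j$, the matrix $(e(\alpha_jt))_{j,\,0\le t<M}$ has squared operator norm at most $M+\delta^{-1}$. In our case the norm is at most $\sqrt2M^{7/8}$. The matrix $(e(\xi\langle x,y\rangle))_{x,y}$ is the $d$-th tensor power of this matrix. So the second factor is at most $(\sqrt2M^{-1/8})^d\le M^{-d/10}$.

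This proves (5).

Now expand $g(0)-g(-dV)=\sum_\xi\hat g(\xi)\,(1-e(-\xi dV))$. At most $9dM^{1/4}$ frequencies satisfy $|\xi|\le M^{-7/4}$. Since $|\hat g|\le1$, each contributes at most $2\pi|\xi|dV\le2\pi dM^{-1/2}$. Their total is at most $18\pi d^2M^{-1/4}<0.1$. By (4) and (5),

$$0.7\le0.1+2Q\Delta M^{-d/10}.$$

As $Q\le0.3M^3$, this gives $\Delta\ge M^{d/10-3}$. The lemma follows from the definition of $\Delta$. ∎

### 7.3 From One Instance to Many

**Proof of Theorem 9:** By Lemma 10 and a constant number of repetitions, we obtain a protocol for the OR of $r$ instances with error at most $1/10$. Append the answer to its transcript, and let $\Gamma$ be its communication.

We use it to solve a single instance. The parties publicly choose a uniform position $j\in\{1,\dots,r\}$ and put their input there. They fill the other positions with independent samples from $\mu_0$. To do so, they sample $X_{<j}$ and $y_{>j}$ publicly, and each privately samples its missing halves from the conditional distribution. All the added instances have answer $0$, so the error is at most $1/10$ on every input.

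Let $Z$ denote all the public randomness, and let the input be drawn from $\mu_0$. In the next display we condition throughout on the original public coins. Since the instances are independent,

$$I(\tau;X_j\mid y_j,X_{<j},y_{>j})\le I(\tau;X_j\mid y_1,\dots,y_r,X_{<j}).$$

By the chain rule, the right-hand sides sum over $j$ to at most the entropy of $\tau$, which is at most $\Gamma$. The single-instance protocol therefore has $I(\tau;X\mid y,Z)\le\Gamma/r$. Symmetrically, $I(\tau;y\mid X,Z)\le\Gamma/r$.

Since $x$ and $y$ are independent, $I(X;y)=I(\theta;y\mid x)\le\log Q\le3\log M$. Hence

$$I(\tau;X,y\mid Z)\le I(\tau;X\mid y,Z)+I(\tau;y\mid X,Z)+I(X;y)\le\frac{2\Gamma}r+3\log M.$$

Lemma 11 and $d\ge800$ now give $\Gamma\ge rd\log M/400=\Omega(|R|m\ell\log N)$. ∎

## 8 Practical Considerations and Trade-offs

For a million transactions, the tables of Protocol 2 have more than $2^{45}$ entries. At that scale Theorem 4 is not a practical substitute for the approximate protocol. We show here how to reduce either the local work or the number of rounds. Both variants give up the optimal online bound.

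### 8.1 Nearly Linear Local Computation

Call a private 1-out-of-$t$ transfer of $O(\kappa)$-bit strings *succinct* if it uses $\mathrm{poly}(\kappa,\log t)$ bits and $t\,\mathrm{poly}(\kappa,\log t)$ time. Such transfers exist under the decisional composite residuosity assumption [24]. We reduce a comparison of gains to a comparison of two long integers, one held by each party. These are then compared by the indirect indexing of Naor and Nissim [26].

**Protocol 3 (Compare, with succinct transfer)**

1. Let $q_0=k2^\sigma$. For each $i$, run Protocol 1 modulo $q_0$ on a random shared $r_i\in\{0,1\}^n$, and open $\hat x_i=x_i\oplus r_i$.
2. $P_1$ sends a uniform $\gamma\in\mathbb Z_{q_0}$. Let $\tilde c_{i,u}^b$ be the representative of $c_{i,u}^b+\gamma$ in $\{0,\dots,q_0-1\}$.
3. $P_b$ computes a nonnegative integer $w_b$ within $1$ of $2^p\Lambda_b$, where
$$\Lambda_b=\sum_{0\le x<2^n}\Big(kq_0+\sum_i\varepsilon_i\,\tilde c_{i,\,x\oplus\hat x_i}^b\Big)f(x).$$
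4. The parties run the modular search on the two-term sum $w_1-w_2$, with an independently chosen $q$ and a public length $L'=O(N\log N+\sigma)$ that is a power of two. The current string $v$ is held in shares.
   - At each step, $P_b$ forms the table $v\mapsto\lfloor w_b/2^{L'-\mathrm{pos}(v)}\rfloor\bmod q$. It XORs the indices with its share of $v$, and adds one fresh uniform mask to all the entries.
   - The other party retrieves the entry at its own share of $v$ by a succinct transfer.
   - A circuit removes the masks and returns a fresh sharing of the next decision, or of the final output.

**Theorem 12.** *Assume succinct transfer. With Protocol 3 in place of Protocol 2, ID3 is privately computed in $|R|m\ell N\,\mathrm{poly}(\kappa)$ time per node. The total communication per node is that of Theorem 4 plus $O(|R|\log(N\sigma))$ succinct transfers.*

**Proof:** We need only consider inputs that are the counts of two attributes at one node, since the oracle-aided protocol makes no other calls.

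By Lemma 7, $\tilde c_{i,u}^1-\tilde c_{i,u}^2=[u=r_i]$ over the integers, unless $\tilde c_{i,r_i}^1=0$. Because $\gamma$ is uniform, this happens for some $i$ with probability at most $k/q_0=2^{-\sigma}$. Otherwise $\Lambda_1-\Lambda_2=\Lambda$, so $|w_1-w_2-2^p\Lambda|\le2$. By Lemma 3, $w_1-w_2>2$ exactly when $\Lambda>0$. Lemma 6, applied to two terms, bounds the total error by $2^{1-\sigma}$.

For privacy, first replace the shared output bit by the correct one, at this negligible cost. Everything a party receives after Step 1 is then $\gamma$, $q$, a uniformly masked entry or a fresh share. These values and the outputs can be generated independently of the runs of Protocol 1. Step 1 is then simulated using Lemma 7, as in Theorem 8. The proof of Theorem 4 completes the argument.

It remains to bound the time. The coefficient of $\ln x$ in $\Lambda_b$ is a nonnegative integer of $O(\sigma)$ bits. Hence $\Lambda_b=\sum_t2^t\ln U_t$, where $U_t$ is the product of those $x\ge1$ whose coefficient has bit $t$ set. Each $U_t$ has $O(N\log N)$ bits, and a product tree computes it in quasi-linear time. Its logarithm is computed to $p+O(\sigma)$ bits in quasi-linear time [10].

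Horner's rule gives the residues of all prefixes of $w_b$ in $O(L')$ operations. The tables of Step 4 have total size $O(L')$, and the trees of Step 1 have $O(kN)$ nodes. ∎

### 8.2 Fewer Rounds

**Proposition 13.** *Assume oblivious transfer, and let $B$ be a power of two with $2\le B\le\kappa$. ID3 can be privately computed in polynomial time with $O(\lceil\log_B|R|\rceil\lceil\log_BN\rceil)$ rounds and $B^2|R|m\ell\,\mathrm{poly}(\kappa)$ bits per node, including preprocessing.*

**Proof:** Evaluate all circuits by Yao's protocol, and make three changes.

First, compute all the correction words of a run of Protocol 1 by one circuit that follows (2) along the path. This circuit has size $\mathrm{poly}(\kappa)$ and gives the same oracle answers.

Second, make $\log B$ decisions of the search at once. Given the current string $v$, these steps can test only the $B-1$ positions $\mathrm{pos}(vv')$ with $|v'|<\log B$. Each is a public function of $v$. The parties therefore obtain shares of all these residues locally, by sums like those in Step 3 of Protocol 2. One circuit carries out the decisions and announces the same masked bits as before.

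Third, use a $B$-ary tournament. Within a group, all pairs are compared in parallel, and a circuit returns a fresh sharing of the first best candidate. This takes $O(B|R|)$ comparisons.

The first two changes leave the oracle answers unchanged, and the third adds only fresh shares. The proofs of Theorems 4 and 8 therefore apply. There are $\lceil\log_B|R|\rceil$ layers of comparisons, each taking $O(\lceil h/\log B\rceil)$ rounds. A comparison uses $(k+B)\,\mathrm{poly}(\kappa)$ bits. ∎

In particular, if $N,|R|\le\kappa^c$ and $B=\Theta(\kappa)$, a node takes $O(c^2)$ rounds. Its communication is $|R|m\ell$ times a polynomial in $\kappa$ that does not depend on $c$.

We do not know whether oblivious transfer alone suffices for both polylogarithmic communication and nearly linear local work when $m$ and $\ell$ are unrestricted.
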